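# A Depth Barrier for Proximal Network Slimming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal network slimming couples the batch normalization scaling factors of a convolutional neural network (CNN) to a sparse vector through a quadratic penalty with parameter $\beta$. In published experiments, the trained network can be pruned with no loss of accuracy. We study how large $\beta$ must be to guarantee this. Our setting is binary classification with a convex loss by ReLU CNNs with weight decay and full-batch normalization, without skip connections or zero padding. For $\beta$ above a small explicit floor, we prove that pruning a critical point of bounded objective changes the training outputs by $O(Rc(\beta_*/\beta)^2)$. Here $R$ is the range of the inputs, $c$ is the number of channels, and $\beta_*$ is explicit. Under weak regularization, $\beta_*$ is exponential in the depth and is necessary up to a constant factor. With a smaller $\beta$, on an explicit and very ill-conditioned dataset, every global minimizer is accurate, but its pruned architecture cannot fit the data even after retraining. A larger $\beta$ forces a descent run with initially zero coupling penalty to take exponentially many iterations. For deep, weakly regularized networks that can represent the labels, we also find the exact value of $\beta$ below which global minimizers lose almost all of their layers to pruning.

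## 1 Introduction

Channel pruning makes a convolutional neural network (CNN) cheaper to store and evaluate without special hardware. Network slimming (NS) [12] selects channels by penalizing the $\ell_1$ norm of the scaling factors $\gamma$ in the batch normalization (BN) layers. Channels with small scaling factors are removed, and the remaining network is fine tuned.

Bui, Xue, Park, Qi and Xin [3] proposed proximal NS to make fine tuning unnecessary. Their method moves the penalty $\lambda\|\cdot\|_1$ to an auxiliary vector $\xi$, adds the coupling term $\frac\beta2\|\gamma-\xi\|^2$, and alternates gradient steps with soft thresholding. Under smoothness, Kurdyka–Łojasiewicz and step size assumptions, they prove that bounded iterates converge to a critical point. Their evidence that the limit can be pruned safely is experimental. At a critical point, $\xi_j=0$ means only that $|\gamma_j|\le\lambda/\beta$, and later layers can amplify such a channel.

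In this paper, we determine how far the convergence theorem can be extended to a guarantee about the pruned network. We consider the class of CNNs and losses described in the abstract and prove two main results.

First, we identify the value of $\beta$ needed in the worst case, up to a factor of order $\sqrt c$ for a network with $c$ channels (Theorems 1 and 2). The upper bound holds at every critical point within an objective budget. The lower bound assumes weak regularization and holds at every global minimizer on an ill-conditioned example. Both require $\beta$ to exceed a small floor. The required value is exponential in the depth, and so is the running time of a descent run that uses it and starts from $\xi=\gamma$ (Proposition 1). For evenly spaced inputs with random labels, we prove a polynomial lower bound (Proposition 2).

Second, we find a threshold $\beta_c$ that does not depend on the data. Suppose that a fixed number of initial layers can represent the labels and that regularization is weak. As the depth grows, global minimizers keep one channel in almost every layer when $\beta>\beta_c$, and none when $\beta<\beta_c$ (Theorem 3). For two separated constant images and $\beta<\beta_c$, logarithmic depth already makes *every* critical point lose a whole layer (Theorem 4).

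## 2 Related Works

Ye *et al.* [17] questioned whether small weights are unimportant and argued that BN scaling factors are better indicators. Theorem 2 shows that they can mislead even at a global optimum. Khetan and Karnin [10] observed that rescaling can make the penalty on $\gamma$ arbitrarily small. In our setting, weight decay and the BN constant $\epsilon>0$ remove this degeneracy. The loss of an entire layer to pruning was named *layer collapse* by Tanaka *et al.* [14]. Recently, Ferré *et al.* [6] proved lower bounds for pruning neurons of random networks, and Koyuncu [11] analyzed how the distortion from magnitude pruning of weights accumulates with depth. We know of no earlier upper or lower bound on the pruning error at critical points of the proximal NS objective.

Our proofs borrow three ideas. Balance identities that follow from rescaling symmetries are well known [5, 8, 16], and Lemma 2 is a version for BN with $\epsilon>0$. Bounding perturbations by products of layer norms is standard [13]. Timor *et al.* [15] and Jacot [8, 9] showed that weight decay drives deep unnormalized networks toward low rank, by padding a shallow solution with identity layers and comparing its cost with a lower bound on the product of the layer norms. The proof of Theorem 3 follows their strategy. Its new parts are the treatment of normalization, the count of channels, and the threshold $\beta_c$.

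## 3 Model and Algorithm

### 3.1 Batch Normalization Layer

Let $\{(x_i,y_i)\}_{i=1}^N$ be a dataset in which both labels $y_i=\pm1$ occur. The CNN has $D\ge3$ layers. Layer $l$ has $c_l$ channels, and $c=\sum_lc_l$. With $h_0=x$, channel $j$ of layer $l$ applies a convolution, BN [7] and ReLU:

$$z_j=w_j*h_{l-1},\qquad h_{l,j}=\Big(\gamma_j\frac{z_j-\bar z_j}{\sqrt{\sigma_j^2+\epsilon}}+b_j\Big)_+ .$$

The mean $\bar z_j$ and variance $\sigma_j^2$ are taken over all samples and pixels. A layer may end with max or average pooling. Padding, if used, copies pixel values, as circular and reflection padding do. Each filter has $q$ entries per input channel, and we write $\bar\epsilon=\epsilon/q$.

The output is $f=\langle a,\operatorname{avg}h_D\rangle+a_0$, where avg averages over pixels. The predicted label is $+1$ exactly when $f>0$. Let $W_l$ collect the filters of layer $l$, let $W_{D+1}=a$, and let $o_j$ collect the entries of $W_{l+1}$ that read channel $j$. The norm $\|\cdot\|$ is the Euclidean norm of all entries.

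A *constant image* has the same value at every pixel and is identified with a vector. Fully connected networks are the case of one pixel and $q=1$. For a feature map $h$, let $\operatorname{osc}(h_j)$ be the maximum minus the minimum of channel $j$ over all samples and pixels. We set $\operatorname{osc}(h)=(\sum_j\operatorname{osc}(h_j)^2)^{1/2}$ and $R=\operatorname{osc}(h_0)$.

### 3.2 Numerical Optimization

Let $W$ contain all parameters except $\gamma$, and let $\tilde{\mathcal L}(W,\gamma)=\frac1N\sum_i\ell(y_if(x_i))$. For $\lambda,\beta,\mu>0$, the objective is

$$F(W,\gamma,\xi)=\tilde{\mathcal L}(W,\gamma)+\frac\mu2\sum_{l=1}^{D+1}\|W_l\|^2+\lambda\|\xi\|_1+\frac\beta2\|\gamma-\xi\|^2 .$$

This is the objective of [3] together with weight decay, which the experiments in [3] use. We apply the decay to the filters and to $a$. Iteration $n$ of proximal NS, which is based on [2], takes a gradient step in $(W,\gamma)$ and then, for a parameter $\alpha>0$, sets

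$$\xi^{n+1}=\arg\min_\xi\ F(W^{n+1},\gamma^{n+1},\xi)+\frac\alpha2\|\xi-\xi^n\|^2. \tag{1}$$

Put $\theta=\lambda/\beta$. Minimizing $F$ over $\xi$ soft thresholds $\gamma$ at level $\theta$ and leaves $\tilde{\mathcal L}+\Omega$, where

$$\Omega=\frac\mu2\sum_l\|W_l\|^2+\sum_jH(\gamma_j),\qquad H(s)=\begin{cases}\beta s^2/2,&|s|\le\theta,\\ \lambda|s|-\lambda\theta/2,&|s|>\theta.\end{cases}$$

## 4 Pruning Analysis

We begin with the definition and assumption used throughout. All proofs are in the appendix.

**Definition 1.** A point is *critical* if $0$ lies in the Clarke subdifferential of $F$. Channel $j$ is *kept* if $|\gamma_j|>\theta$, and $k_l$ denotes the number of kept channels in layer $l$. *Pruning* sets all other scaling factors to zero while the BN statistics stay fixed.

**Assumption 1.** The loss $\ell:\mathbb R\to[0,\infty)$ is convex and $\ell(1)<\ell(0)$.

*Remark 1.* The logistic, hinge and squared losses satisfy Assumption 1. Critical points include global minimizers and the limiting-critical points of [3]. At a critical point, channel $j$ is kept exactly when $\xi_j\ne0$. A pruned channel is constant, so it can be absorbed into the next layer and deleted. We study ReLU networks, as in the experiments of [3], and our results do not contradict the convergence theorem there.

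### 4.1 The Worst Case

Fix a budget $E>0$ for the objective and define

$$p=\frac{2E}{3(D+1)},\qquad t=\frac p\lambda,\qquad v=\sqrt{\frac p\mu},\qquad g=\frac{tv}{\sqrt{\bar\epsilon}},$$

$$\beta_*=\Big(\frac{\lambda^3g^{D-1}}{\mu\sqrt{\bar\epsilon}}\Big)^{1/2}=\frac\lambda t\sqrt{vg^D}. \tag{2}$$

If the budget is spread evenly, each layer can afford a scaling factor $t$ and a filter of norm $v$. Such a layer multiplies a small signal by $g$.

**Theorem 1 (Upper bound).** *Let $\beta\ge D^2\lambda^2/E$. For every dataset and every critical point with $F\le E$, pruning changes each training output by at most*

$$43\,Rc\,(\beta_*/\beta)^2 .$$

For the lower bound, we need weak regularization and enough depth.

**Assumption 2.** An integer $m\ge3$ and a margin $M\ge1$ satisfy the following, where $\Delta=2M/(vg^D)$:

a) $\ell(M)\le p/2$, $\ tv\ge2M$, and $g\ge2$;

b) $3m^2\Delta\le\min\{1,\bar\epsilon^2/v^4\}$;

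c) $c_1\ge m-1$.

The example consists of $2m$ constant images with two input channels:

$$x_{i,y}=\big(\Delta(\phi_i+y),\ i/m\big)\ \text{ with label }y,\qquad \phi_i=3i(i-1), \tag{3}$$

where $0\le i<m$ and $y=\pm1$. It does not depend on $\beta$, and it has $R\le\sqrt2$.

**Theorem 2 (Lower bound).** *Under Assumption 2, train on the dataset (3) with*

$$\frac{D^2\lambda^2}{E}\le\beta\le\frac{\beta_*}{600\sqrt{Mm^3}} .$$

*Then every point with $F\le\min F+\lambda^2/(25\beta)$ has the following properties.*

*a) It satisfies $F\le E$ and misclassifies at most a fraction $E/\ell(0)$ of the samples.*

*b) It keeps at most one channel in each layer.*

*c) Every network on the kept channels, whatever its parameters, misclassifies at least a fraction $\frac12-\frac1m$ of the samples.*

*Remark 2.* For fixed $m$, $M$ and error tolerance, the two theorems place the required $\beta$ between constant multiples of $\beta_*$ and $\sqrt c\,\beta_*$. To see the growth with depth, take the hinge or squared loss and $M=1$, and scale $\lambda$ and $\mu$ proportionally to $1/(D+1)$. Then $t,v,g$ are fixed, Assumption 2(b) follows from (a) for large $D$, and $\beta_*/\lambda$ is a constant times $g^{D/2}$.

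*Remark 3.* The example is easy to compress: the proof constructs a point of the above sublevel set with only $D+m-2$ nonzero channels. The method discards channels that are needed, and by (c), fine tuning cannot repair the loss. A descent run that enters the sublevel set stays there. We do not claim that every run enters it.

A large $\beta$ has a direct cost in running time.

**Proposition 1.** *Suppose that proximal NS starts from $\gamma^1=\xi^1=(\frac12,\dots,\frac12)$ and that its gradient steps never increase $F$. Let $F_1$ be the initial objective, which does not depend on $\beta$. If $\xi^{T+1}$ has $k$ zero entries, then $T\ge k\beta/(8F_1)$.*

The dataset (3) is very ill-conditioned. The next result shows that $\beta/\lambda$ must also grow for evenly spaced inputs.

**Proposition 2.** *Suppose that $\ell(1)=0$, and fix $\epsilon$, $q$, $\mu/\lambda$ and $\delta\in(0,\frac12)$. Give the constant images $x_i=i/N$ independent uniform labels. Let $c_1\ge N$, $D=\lceil3\log_2N\rceil+3$ and $\beta/\lambda\le N^{1/2-\delta}$. With probability tending to one as $N\to\infty$, every global minimizer has training error $O(\lambda\log N)$, while every network on its kept channels has training error at least $\frac12-o(1)$.*

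### 4.2 Layer Collapse

Define

$$\beta_c=\Big(\frac{\lambda^4}{\mu\bar\epsilon}\Big)^{1/3}.$$

The ratio $\beta/\beta_c$ is unchanged when $\lambda,\beta,\mu$ are multiplied by a common factor.

A *stem* for a dataset is an architecture for the first $D_0$ layers with the following property: for some parameters, one channel of layer $D_0$ equals $y_i$ plus a fixed constant at every pixel of every sample. Any $N$ distinct constant images have a stem with $D_0=2$ and $c_1=N$. Indeed, one can project them injectively to a line and interpolate the labels piecewise linearly.

**Theorem 3 (Exact threshold).** *Fix a dataset, a stem, $\ell$, $\epsilon$, $q$, and the ratios $\beta/\lambda$ and $\mu/\lambda$, with $\beta\ne\beta_c$. There is a constant $K$ with the following property. Extend the stem to any depth $D$ with layers of any widths, and let $\lambda>0$ and $M\ge1$ satisfy $\ell(M)\le\lambda$ and $K\lambda(D+M^2)\le1$. Then every global minimizer classifies all samples correctly, and*

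$$\sum_{l=1}^Dk_l\le KM^2\ \text{ if }\beta<\beta_c,\qquad\quad\sum_{l=1}^D|k_l-1|\le KM^2\ \text{ if }\beta>\beta_c .$$

For the hinge and squared losses we can take $M=1$, so the number of exceptional layers is bounded independently of depth and width. If some $k_l$ is zero, the pruned network is constant. On two samples, this happens whichever critical point the algorithm reaches.

**Theorem 4 (All critical points).** *Let the dataset be two constant images with opposite labels and $\|x_+-x_-\|\ge2\theta$. If $\beta<\beta_c$ and*

$$(\beta_c/\beta)^{3(D-1)}>3\big(\ell(0)\beta/\lambda^2\big)^4,$$

*then, for any widths, every critical point has a layer with no kept channel.*

## 5 Numerical Examples

### 5.1 Parameter Details

This section evaluates the formulas above and involves no training. We take $\mu=10^{-4}$ and the VGG-19 value $\lambda=0.0045$ from [3], where $\beta=100$. We use $q=9$, the common default $\epsilon=10^{-5}$, the loss $\ell(z)=(1-z)^2$, and $M=1$, $m=4$, $E=0.1$. The networks trained in [3] use mini-batches and more classes, so the numbers only indicate scale.

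### 5.2 Results

Assumption 2(a, b) holds in each row of Table 1, and the floor $D^2\lambda^2/E$ is below $0.06$. From the floor up to the value in the last column, every global minimizer classifies all eight samples correctly, and its pruned architecture must misclassify at least two.

**Table 1.** The range of $\beta$ in which Theorem 2 applies.

| $D$ | $g$ | $\Delta$ | $\beta_*$ | Pruning fails for $\beta$ up to |
|---|---|---|---|---|
| 4 | $3.2\cdot10^4$ | $1.6\cdot10^{-19}$ | $5.4\cdot10^{6}$ | $1.1\cdot10^{3}$ |
| 8 | $1.3\cdot10^4$ | $2.2\cdot10^{-34}$ | $2.6\cdot10^{14}$ | $5.4\cdot10^{10}$ |
| 16 | $5.2\cdot10^3$ | $1.2\cdot10^{-60}$ | $6.7\cdot10^{27}$ | $1.3\cdot10^{24}$ |

For $D=16$ and $c=5504$, as in VGG-19, and $R\le\sqrt2$, Theorem 1 bounds the pruning error by $0.01$ once $\beta\ge4\cdot10^{31}$.

The collapse threshold lies within the range of values used in practice. It is $\beta_c\approx1.5$ for $\lambda=0.0045$ and $\beta_c\approx0.52$ for $\lambda=0.002$. The pair $\lambda=0.002$, $\beta=0.25$ is used in [3] for a residual network, which our results do not cover. Without skip connections, Theorem 4 applies to this pair for every $D\ge22$.

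## 6 Conclusion

For the networks considered here, even convergence to a global minimizer does not make pruning safe. Under weak regularization, the coupling needed in the worst case is exponential in the depth, and we have determined it up to a factor of order $\sqrt c$. Below the data-independent value $\beta_c$, deep global minimizers carry their signal through channels that are pruned. It remains open to close the factor $\sqrt c$ and to treat skip connections, mini-batch statistics, and schedules that increase $\beta$ during training.

## A Appendix

We first prove four lemmas.

**Lemma 1 (Merging).** *The function $H$ is $\lambda$-Lipschitz, $sH'(s)=\min\{\beta s^2,\lambda|s|\}$, and*

$$\max\{\lambda|s|-\lambda\theta/2,\ sH'(s)/2\}\le H(s)\le\lambda|s|.$$

*The function $\psi(x)=H(\sqrt x)$ is concave. For any vector $u$, the difference $\sum_jH(u_j)-H(\|u\|)$ is nonnegative. It is at least $(\frac32-\sqrt2)\lambda\theta$ if two entries of $u$ exceed $\theta$ in absolute value.*

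*Proof.* The first claims follow from the formula for $H$. The derivative $\psi'(x)=\min\{\beta/2,\lambda/(2\sqrt x)\}$ is nonincreasing, and $\psi(0)=0$. Hence $\psi(x)+\psi(x')-\psi(x+x')$ is nonnegative and nondecreasing in each variable. At $x=x'=\theta^2$ it equals $(\frac32-\sqrt2)\lambda\theta$. Merge the two large entries first and then the others. ∎

For each channel, write $\pi_j=\gamma_jH'(\gamma_j)$ and $\rho_j=\epsilon/(\sigma_j^2+\epsilon)\in(0,1]$.

**Lemma 2 (Balance).** *Let $X$ be a continuous vector field in $(W,\gamma)$ near a critical point. If $\langle\nabla\tilde{\mathcal L},X\rangle\ge-C$ at all nearby points of differentiability, then $\langle\nabla\Omega,X\rangle\le C$ at the critical point. If $\langle\nabla\tilde{\mathcal L},X\rangle=0$ at those points, then $\langle\nabla\Omega,X\rangle=0$. In particular, every channel at a critical point satisfies*

$$\mu\|o_j\|^2=\pi_j,\qquad\mu\|w_j\|^2=\rho_j\pi_j. \tag{4}$$

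*Proof.* Criticality in $\xi$ gives $\beta(\gamma_j-\xi_j)=H'(\gamma_j)$. The remaining conditions then read $-\nabla\Omega\in\partial\tilde{\mathcal L}$. The Clarke subdifferential of a locally Lipschitz function is the convex hull of the limits of nearby gradients [4, Theorem 2.5.1]. This proves the first claim, and applying it to $\pm X$ proves the second.

For $r>0$, the loss is invariant under the two maps

$$(\gamma_j,b_j,o_j)\mapsto(r\gamma_j,rb_j,o_j/r),\qquad(w_j,\gamma_j)\mapsto\Big(rw_j,\ \gamma_j\frac{\sqrt{r^2\sigma_j^2+\epsilon}}{r\sqrt{\sigma_j^2+\epsilon}}\Big). \tag{5}$$

Their derivatives at $r=1$ are the continuous fields $(\gamma_j,b_j,-o_j)$ and $(w_j,-\rho_j\gamma_j)$, which give (4). ∎

Let $T_l$ be the largest $|\gamma_j|$ in layer $l$, and let $G_l=T_l\|W_l\|/\sqrt{\bar\epsilon}$.

**Lemma 3 (Propagation).** *For a channel $j$ of layer $l$,*

$$\operatorname{osc}(z_j)\le\sqrt q\,\|w_j\|\operatorname{osc}(h_{l-1}),\qquad\operatorname{osc}(h_l)\le G_l\operatorname{osc}(h_{l-1}).$$

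*With its BN statistics fixed, layer $l$ is $G_l$-Lipschitz in the norm $(\sum_j\|h_j\|_\infty^2)^{1/2}$. If only one input channel $j'$ is perturbed, $\|W_l\|$ can be replaced by $\|o_{j'}\|$ in this Lipschitz constant.*

*Proof.* Let $w_{jj'}$ be the part of $w_j$ that reads channel $j'$. Then $\operatorname{osc}(z_j)\le\sum_{j'}\|w_{jj'}\|_1\operatorname{osc}(h_{l-1,j'})$, and Cauchy–Schwarz gives the first bound. Normalization and scaling multiply differences by at most $T_l/\sqrt\epsilon$. ReLU and pooling do not increase oscillations or sup-norm distances. Squaring and summing over $j$ gives the second bound. The same computation for the difference of two inputs gives the Lipschitz claims. ∎

**Lemma 4.** *The minimum of $F$ is attained.*

*Proof.* On a sublevel set, all $W_l$, $\gamma$ and $\xi$ are bounded. Normalized activations have mean square at most one, so they are bounded as well. If $|b_j|$ is large, its ReLU is zero on all the data or linear on all the data. Clipping $b_j$ to a fixed large interval then changes the channel by a constant, which the next BN layer removes or $a_0$ absorbs. After this clipping $a_0$ is bounded, because both labels occur and $\ell(z)\to\infty$ as $z\to-\infty$. Compactness finishes the proof. ∎

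**Proof of Theorem 1.** A channel that is not kept has $|\gamma_j|\le\theta$ and $\pi_j\le\lambda\theta$. By (4),

$$|\gamma_j|\,\|w_j\|\,\|o_j\|\le\frac{\lambda\theta^2}{\mu}=\frac{\lambda^3}{\mu\beta^2}. \tag{6}$$

Prune the channels one at a time, from the last layer to the first. When channel $j$ of layer $l$ is pruned, the earlier layers are intact, so the channel changes by at most $|\gamma_j|\operatorname{osc}(z_j)/\sqrt\epsilon$. Pruning has not increased the Lipschitz bounds of the later layers. By Lemma 3, each output changes by at most

$$R\,\bar\epsilon^{-D/2}\,|\gamma_j|\,\|w_j\|\,\|o_j\|\prod_{n\ne l}T_n\prod_{n\ne l,l+1}\|W_n\|. \tag{7}$$

Each product has $D-1$ factors. Consider the $3(D-1)$ numbers formed by listing each of these $T_n/t$ twice and each of these $\|W_n\|^2/v^2$ once. Since $\lambda T_n\le H(T_n)+\lambda\theta/2$ and $\lambda\theta\le E/D^2$, their sum is at most

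$$\frac{2E+(D-1)\lambda\theta}{p}\le3(D+1)+\frac32 .$$

By $x\le e^{x-1}$, their product is at most $e^{15/2}$. The two products in (7) therefore contribute at most $e^{15/4}(tv)^{D-1}\le43(tv)^{D-1}$. By (2) and (6), the bound (7) is at most $43R(\beta_*/\beta)^2$. Sum over at most $c$ channels. ∎

**Conventions for the constructions.** The channels constructed below read only constant feature maps. By *weight $w$* we mean $q$ equal filter entries $w/\sqrt q$. They cost $\mu w^2/2$, and they act like multiplication by $w$ with $\bar\epsilon$ in place of $\epsilon$. Suppose that, in this sense, a channel receives $Az+\text{const}$, where $A>0$ and $z$ has variance $V$. For $B\ge0$ and any $z_0$, the scaling factor

$$\gamma=B\sqrt{V+\bar\epsilon/A^2} \tag{8}$$

and a suitable shift produce the output $B(z-z_0)_+$. For $z_0\le\min z$, this is $Bz+\text{const}$. Unused parameters are zero, and $\xi$ is chosen optimally.

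**Proof of Theorem 2.** We compare the network with a scalar problem whose optimal value we never need to compute. For $t_1,\dots,t_D\ge0$, $v_1,\dots,v_D\ge0$ and $v_{D+1}\in\mathbb R$, define

$$s_0=\Delta,\qquad s_l=\frac{t_lv_ls_{l-1}}{\sqrt{v_l^2s_{l-1}^2+\bar\epsilon}},\qquad\Phi=\ell(v_{D+1}s_D)+\sum_{l=1}^DH(t_l)+\frac\mu2\sum_{l=1}^{D+1}v_l^2 .$$

The function $\Phi$ is continuous and coercive, so it has a minimum $\Phi^*$. Note that $\lambda\theta\le E/D^2\le p$, since $D\ge3$.

*Step 1: a second kept channel has a fixed cost.* For a channel with values $z(i,y)$ on the dataset, put

$$[z]^2=\frac1m\sum_i\Big(\frac{z(i,1)-z(i,-1)}2\Big)^2,$$

and put $[h]^2=\sum_j[h_j]^2$. This is a seminorm, $[h_0]=\Delta$, and $[z_j]^2\le\sigma_j^2$ by the law of total variance. Hence

$$[z_j]\le\sqrt q\,\|W_l\|\,[h_{l-1}],\qquad[h_{l,j}]\le\frac{|\gamma_j|\,[z_j]}{\sqrt{[z_j]^2+\epsilon}} .$$

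Given any network, let $t_l$ be the Euclidean norm of the scaling factors in layer $l$, and let $v_l=\|W_l\|$ for $l\le D$. Since $x/\sqrt{x^2+\epsilon}$ is increasing, induction gives $[h_l]\le s_l$. The mean margin $\frac1{2m}\sum_{i,y}yf(x_{i,y})$ thus has absolute value at most $\|a\|s_D$. It equals $v_{D+1}s_D$ for some $|v_{D+1}|\le\|a\|$. Jensen's inequality and Lemma 1 give $F\ge\Phi^*$, and

$$F\ge\Phi^*+\big(\tfrac32-\sqrt2\big)\lambda\theta\quad\text{if some layer keeps two channels.} \tag{9}$$

*Step 2: bounds on the scalar optimum.* Try $t_l=t$ and $v_l=v$ for $l\le D$. Then $s_l^{-2}=t^{-2}+g^{-2}s_{l-1}^{-2}$, so

$$s_D^{-2}\le\frac4{3t^2}+\frac1{g^{2D}\Delta^2}\le\Big(\frac13+\frac14\Big)\frac{v^2}{M^2}.$$

Choosing $v_{D+1}=M/s_D\le v$ gives

$$\Phi^*\le\frac p2+Dp+\frac{(D+1)p}2=E-\frac p2. \tag{10}$$

From now on, $(t_l,v_l)$ denotes a minimizer of $\Phi$. The scalar versions of the maps (5) preserve $v_{D+1}s_D$. Differentiating the penalty along them gives

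$$\mu v_l^2\le t_lH'(t_l)=\mu v_{l+1}^2\qquad(1\le l\le D).$$

So $t_lH'(t_l)$ is nondecreasing in $l$. By Lemma 1, $\Phi^*\ge\sum_lt_lH'(t_l)$, and therefore $t_1H'(t_1)\le E/D\le2p$. Since $\theta\le t$, we obtain

$$t_1\le2t,\qquad v_1,v_2\le\sqrt2\,v,\qquad s_1\le2\sqrt2\,tv\Delta/\sqrt{\bar\epsilon}. \tag{11}$$

*Step 3: small channels nearly attain $\Phi^*$.* Let $V\le(3m^2/2)^2$ be the variance of $\phi_i$. In layer 1, use a main channel with weight $v_1$ on the first input channel and scaling factor $\sqrt{t_1^2+s_1^2V}$. Since $\phi_i+y$ has variance $V+1$, a large shift makes its output $s_1(\phi_i+y)+\text{const}$. Assumption 2(b) implies $m\Delta\le\bar\epsilon/v^2$. By (11), the penalty on this scaling factor exceeds $H(t_1)$ by at most

$$\lambda s_1\sqrt V\le3\sqrt2\,p\,m^2\Delta\,v/\sqrt{\bar\epsilon}\le3\sqrt2\,pm\sqrt{m\Delta}.$$

Next, add $m-2$ side channels to layer 1. Let $u=i/m$ be the second input channel, and set

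$$w=2v(m\Delta)^{1/4},\qquad B=6mv_2s_1/w .$$

Side channel $r\in\{1,\dots,m-2\}$ reads $u$ with weight $w$ and outputs $B(u-r/m)_+$. By Assumption 2(b), $\operatorname{Var}u\le\frac14\le\bar\epsilon/w^2$. By (8) and (11), its scaling factor is at most

$$\frac{\sqrt{2\bar\epsilon}\,B}{w}\le\frac{24\sqrt2\,m\,tv^2\Delta}{w^2}=6\sqrt2\,t\sqrt{m\Delta}.$$

Layer 2 uses one channel. It reads the main channel with weight $v_2$ and each side channel with weight $-w$. The two weights attached to a side channel cost $\mu w^2=4p\sqrt{m\Delta}$. Because $\phi_i=6\sum_{r=1}^{m-2}(i-r)_+$, the side channels cancel $\phi_i$ exactly, and layer 2 receives $v_2s_1y+\text{const}$.

Continue with one channel per layer, using the scaling factors $t_l$, the weights $v_l$ and large shifts. Layer $l\ge2$ outputs $s_ly+\text{const}$, and a suitable $a_0$ gives $f=v_{D+1}s_Dy$. Adding the extra costs and using $p\sqrt\Delta=\sqrt{2M}\,\lambda^2/\beta_*$, we find

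$$\min F-\Phi^*\le(9\sqrt2+4)\,p\sqrt{m^3\Delta}\le24\sqrt{Mm^3}\,\frac{\lambda^2}{\beta_*}\le\frac{\lambda\theta}{25}.$$

*Step 4: conclusions.* Every point in the statement has $F\le\Phi^*+\frac2{25}\lambda\theta$. By (10) and $\lambda\theta\le p$, this is at most $E$. A misclassified sample has loss at least $\ell(0)$, which proves (a). Since $\frac2{25}<\frac32-\sqrt2$, (9) proves (b).

On constant images, a network with at most one channel per layer is a monotone function of one linear form. Suppose that it classifies both samples of some pair correctly. Then $\{f>0\}$ is a half-plane $\{x^{(1)}>\Delta\cdot A(mx^{(2)})\}$ with $A$ affine, and every correctly classified pair $i$ satisfies $|A(i)-\phi_i|\le1$. For $i<i'<i''$, the chord of $\phi$ over $[i,i'']$ exceeds $\phi_{i'}$ by $3(i'-i)(i''-i')\ge3$. If all three pairs were correct, this excess would be at most $2$. Thus at least $m-2$ of the $2m$ samples are misclassified, which proves (c). ∎

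**Proof of Proposition 1.** The function minimized in (1) is $(\alpha+\beta)$-strongly convex. Comparing its values at $\xi^n$ and $\xi^{n+1}$ shows that the update lowers $F$ by at least $\frac\beta2\|\xi^{n+1}-\xi^n\|^2$. Since $F\ge0$, Cauchy–Schwarz gives

$$\frac k4\le\|\xi^{T+1}-\xi^1\|^2\le T\sum_{n=1}^T\|\xi^{n+1}-\xi^n\|^2\le\frac{2TF_1}\beta .\qquad∎$$

**Proof of Proposition 2.** Piecewise linear interpolation gives $y_i=y_1+\sum_{r<N}e_r(x_i-r/N)_+$ with $|e_r|\le4N$. Let channel $r$ of layer 1 have weight $N^{-1/2}$ and output $N^{-3/2}(x-r/N)_+$. By (8), its scaling factor is $O(1/N)$, so this layer costs $O(\lambda)$.

Put $A_l=2^{l-D}$, so that $A_1\le1/(4N^3)$. One channel in layer 2 uses the weights $A_1N^{3/2}e_r$, whose norm is at most one, and receives $A_1y+\text{const}$. Each later layer uses one channel with weight one. By (8), a bounded scaling factor lets layer $l\ge2$ output $A_ly+\text{const}$. With output weight one, the network fits every label exactly.

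Hence $\min F=O(\lambda D)$, which bounds the training error. A kept channel costs at least $\lambda\theta/2$, so a global minimizer keeps at most $k=O(DN^{1/2-\delta})$ channels, uniformly in the labels.

On constant images, every network on these channels is a fully connected ReLU network with $D$ hidden layers of width at most $k$. A ReLU architecture with $U$ parameters and $D+1$ layers has VC dimension $O(UD\log U)$ [1]. Here $U=O(Dk^2)$, so the VC dimension is $O(N^{1-2\delta}\log^5N)$. By Sauer's lemma, these networks realize $e^{o(N)}$ labelings. Hoeffding's inequality and a union bound show that, with probability tending to one, each of these labelings has error at least $\frac12-o(1)$. ∎

**Proof of Theorem 3.** Let $\tau>0$ solve $\tau^3H'(\tau)=\mu\bar\epsilon$, and set

$$\nu=\sqrt{\bar\epsilon}/\tau,\qquad P=\tau H'(\tau)=\mu\nu^2,\qquad C_0=H(\tau)+P/2 .$$

Since $\theta^3H'(\theta)=(\beta_c/\beta)^3\mu\bar\epsilon$, we have $\tau<\theta$ if $\beta<\beta_c$, and $\tau>\theta$ if $\beta>\beta_c$. The quantities $\theta$, $\tau$, $\nu$, $P/\lambda$, $C_0/\lambda$ and the function $H/\lambda$ depend only on the data fixed in the theorem. The same is true of the constants $K_1,K_2$ below.

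*Upper bound on the objective.* Use stem parameters that output $y+\text{const}$. Their cost is a constant times $\lambda$. Let $n=D-D_0$ and $A_i=1/(1+\min\{i,n-i\})$ for $0\le i\le n$. In layer $D_0+i$, use one channel with weight $\nu$ and output $A_iy+\text{const}$. By (8), its scaling factor satisfies

$$\gamma_i^2\le A_i^2+\tau^2(A_i/A_{i-1})^2 .$$

We have $\sum_iA_i^2\le4$. The ratios $A_i/A_{i-1}$ that differ from one come in pairs $\frac r{r+1},\frac{r+1}r$, so

$$\sum_{i=1}^n\Big(\frac{A_i^2}{A_{i-1}^2}-1\Big)\le\sum_{r\ge1}\Big(\frac1r+\frac1{r+1}\Big)^2\le7 .$$

Concavity of $\psi$ gives $H(\gamma_i)\le H(\tau)+\frac P{2\tau^2}(\gamma_i^2-\tau^2)$. These $n$ layers therefore cost at most $nC_0+\frac P{2\tau^2}(4+7\tau^2)$. Since $A_n=1$, the output weight $M$ gives $f=My$. Thus

$$\min F\le DC_0+K_1\lambda M^2. \tag{12}$$

For large $K$, the right side is at most $\ell(0)/(2N)$. At a global minimizer, every sample then has loss at most $\ell(0)/2$. Its margin is therefore at least some $z_0>0$ that depends only on $\ell$.

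*Lower bound on the objective.* Both labels occur, so Lemma 3 gives

$$2z_0\le R\,\|a\|\prod_{l=1}^D\frac{T_l}\tau\cdot\frac{\|W_l\|}\nu. \tag{13}$$

Define $\Gamma(s)=H(s)-H(\tau)-P\log(s/\tau)$ for $s>0$. Since $sH'(s)$ is strictly increasing, $\Gamma$ decreases strictly to $\Gamma(\tau)=0$ and then increases strictly. Also, $\frac\mu2s^2\ge\frac P2+P\log(s/\nu)$ for all $s>0$. Apply this inequality to every $\|W_l\|$, and charge $\lambda\theta/2$ for each kept channel other than the largest in its layer. With (13), we obtain

$$F\ge DC_0+P\log\frac{2z_0}{R\nu}+\sum_{l=1}^D\Big(\Gamma(T_l)+\frac{\lambda\theta}2(k_l-1)_+\Big).$$

By (12), the last sum is at most $K_2\lambda M^2$.

Let $\omega=\min\{\Gamma(\theta),\lambda\theta/2\}$, which is a fixed positive multiple of $\lambda$. If $\beta<\beta_c$, a layer with $k_l\ge1$ has $T_l>\theta>\tau$, so each summand is at least $\omega k_l$. If $\beta>\beta_c$, a layer with $k_l=0$ has $T_l\le\theta<\tau$, so each summand is at least $\omega|k_l-1|$. Enlarging $K$ completes the proof. ∎

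**Proof of Theorem 4.** Suppose that a critical point keeps a channel in every layer. Let $d_l=(h_l(x_+)-h_l(x_-))/2$, viewed as a vector, and let $s_l=\|d_l\|$.

*Alignment.* Let $\tilde d$ be $d_{l-1}$ repeated over the $q$ filter positions. The loss depends on a filter $w_j$ of layer $l$ only through $\langle w_j,\tilde d\rangle$. Lemma 2, applied to the field $\|\tilde d\|^2w_j-\langle w_j,\tilde d\rangle\tilde d$, gives equality in Cauchy–Schwarz. So $\sigma_j^2=q\|w_j\|^2s_{l-1}^2$, and $w_j$ is a multiple of $\tilde d$ when $s_{l-1}>0$. The same argument applies to $a$ and $d_D$ if we move $a_0$ to keep $f(x_+)+f(x_-)$ fixed. By (4),

$$1-\rho_j=\frac{\rho_j\sigma_j^2}{\epsilon}=\frac{\rho_j^2\,\pi_j\,s_{l-1}^2}{\mu\bar\epsilon}. \tag{14}$$

*No clipping.* The two inputs to the ReLU of channel $j$ are $b_j\pm|\gamma_j|\sqrt{1-\rho_j}$. Suppose that the smaller one is negative. Locally, the loss is then unchanged if we scale $\gamma_j$ and adjust $b_j$ to fix the larger one. Lemma 2 gives $\pi_j=0$, so $\gamma_j=0$. In all cases,

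$$d_{l,j}^2=\gamma_j^2(1-\rho_j). \tag{15}$$

By (14), (15) and induction, every $s_l$ is positive.

*Equal channels.* By alignment, $\pi_j=\mu\|o_j\|^2$ is proportional to $d_{l,j}^2$ within layer $l$. For $\gamma_j\ne0$,

$$d_{l,j}^2/\pi_j=(1-\rho_j)\max\{1/\beta,\ |\gamma_j|/\lambda\},$$

which is strictly increasing in $|\gamma_j|$ by (14). Hence all nonzero scaling factors in the layer have the same absolute value. Their channels are all kept and share one value $\rho_{(l)}$ of $\rho_j$.

*Growth.* Let $\Pi_l$ be the sum of $\pi_j$ over layer $l$. Summing (4) gives $\Pi_{l-1}=\mu\|W_l\|^2=\rho_{(l)}\Pi_l$ for $l\ge2$. Applying (14) and (15) to a kept channel gives

$$s_l^2\ge\theta^2(1-\rho_{(l)})\ge(\beta_c/\beta)^3\rho_{(l)}^2\,s_{l-1}^2 .$$

For $l=1$, the hypotheses $s_0\ge\theta$ and $\beta<\beta_c$ imply $1-\rho_{(1)}\ge\rho_{(1)}^2$, so $s_1^2\ge\theta^2/3$. Multiplying the inequalities for $l=2,\dots,D$ yields

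$$s_D^2\ge(\beta_c/\beta)^{3(D-1)}\,(\Pi_1/\Pi_D)^2\,\theta^2/3 .$$

We have $\Pi_1\ge\lambda\theta$. Since all nonzero channels are kept, (15) gives $s_D\le\Pi_D/\lambda$. Finally, scale $(a,a_0)$ by a factor $r$. The loss is convex and nonnegative in $r$ and equals $\ell(0)$ at $r=0$, so its derivative at $r=1$ is at least $-\ell(0)$ wherever it exists. Lemma 2 gives $\Pi_D=\mu\|a\|^2\le\ell(0)$. Combining these bounds,

$$(\beta_c/\beta)^{3(D-1)}\le3\Big(\frac{\Pi_D}{\lambda\theta}\Big)^4\le3\Big(\frac{\ell(0)\beta}{\lambda^2}\Big)^4,$$

which contradicts the hypothesis. ∎
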